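# Two Setpairs Suffice: A Short Hardness Proof for D-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atherton, Ruths and Vetta proved that it is NP-hard to decide whether five setpairs in a causal graph have a common d-separator. Their proof uses Planar 3-SAT, the Four-Colour Theorem and a long case analysis. We give a one-page reduction from satisfiability that needs only two setpairs, which is best possible unless P = NP. We also give a short proof of their companion result, that the problem is solvable in polynomial time for a fixed number of singleton setpairs. Finally, we show that their $O(\log^2 k)$ approximation guarantee for minimum cost d-super-separators of $k$ setpairs cannot be achieved unless P = NP.

## 1 Introduction

The conditional independences implied by a causal graph are described by Pearl's notion of d-separation [7]. For one pair of vertex sets, a d-separator can be found in linear time whenever one exists [1, 8]. With several setpairs there is a conflict: conditioning on a vertex may separate one setpair and connect another. This paper gives a short explanation of why that conflict is hard to resolve.

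The multiple-setpair problem was studied by Atherton, Ruths and Vetta [1]. Their hardness theorem [1, Theorem 6], which is our main subject, says that deciding the existence of a d-separator is NP-hard for five or more setpairs. Their reduction starts from Planar 3-SAT and uses the Four-Colour Theorem to distribute the terminals among the setpairs. Its analysis takes seven claims and a concluding case distinction. We know of no other proof. Van der Zander, Liśkiewicz and Textor [8, Proposition 7] prove hardness of a different problem, that of finding an inclusion-minimal d-separator for one setpair that contains a prescribed set.

Our reduction keeps three ingredients from [1]: a hill-shaped path for a variable, a zigzag path for a clause, and arcs from the latter to the former. Three observations let us discard the rest.

- One path per variable is enough, and nothing needs to prevent both of its literals from being selected. This removes the consistency gadget.
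- A vertex that must not be selected can be placed in an existing setpair. This removes the dummy gadgets.
- In the resulting graph, under the intended separator, an open path that leaves a clause ends two arcs later. This removes planarity, the colouring and the case analysis.

### 1.1 Overview of the Paper

Section 2 recalls the definitions. In Section 3.1 we prove NP-completeness for every fixed number $k\ge 2$ of setpairs (Theorem 1). That proof is independent of everything after it.

The remainder concerns the other two main results of [1]. In Section 3.2 we give a short proof of [1, Theorem 7], which solves the problem in polynomial time for a fixed number of singleton setpairs. We do not reprove [1, Theorem 4], which asserts an $O(\log^2 k)$-approximation algorithm for minimum cost d-super-separators. Section 4 shows that this assertion is false unless P = NP, and locates the gap in its proof. None of our proofs invokes a result of [1].

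### 1.2 Graph Theoretic Notation

An instance consists of a directed acyclic graph $G=(V,A)$ and setpairs $(X_1,Y_1),\dots,(X_k,Y_k)$, where the $2k$ vertex sets are pairwise disjoint. Their union $T$ is the set of *terminals*. A *walk* may traverse arcs in either direction, and a *path* is a walk with no repeated vertex. A *terminal path* joins $X_i$ to $Y_i$ for some $i$. We write $\mathcal A(S)$ for the set of vertices having a directed path to $S$, including the vertices of $S$.

## 2 D-Separation

An internal vertex of a path is a *collider* if both of its arcs on the path point into it, and a *non-collider* otherwise. Given a set $Z$, the path is *open* if

(i) none of its non-colliders is in $Z$, and

(ii) all of its colliders are in $\mathcal A(Z)$.

Otherwise it is *blocked*. A *d-separator* is a set $Z\subseteq V\setminus T$ that blocks every terminal path. Thus, as in [1], terminals may not be selected. A *d-super-separator* is a set $Z\subseteq V\setminus T$ that, for each $i$, has a subset blocking every path between $X_i$ and $Y_i$.

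Whether a given set blocks all paths between two given sets can be tested in linear time ([3]; see also [8, Proposition 1]). So deciding the existence of a d-separator is in NP.

## 3 D-Separation for Multiple Setpairs

### 3.1 A Hardness Result

We reduce from the following form of satisfiability [4].

**The Monotone SAT Problem:** Decide whether a CNF formula is satisfiable, given that each clause is non-empty and is either *positive* (no literal is negated) or *negative* (every literal is negated).

This problem is NP-hard. Indeed, in an arbitrary CNF formula, replace each literal $\bar v$ by a new variable $v'$ and then add the clause $\bar v\vee\overline{v'}$. Satisfiability is unchanged.

**Theorem 1** *For every fixed $k\ge2$, it is NP-complete to decide whether $k$ setpairs have a d-separator.*

**Proof:** It suffices to treat $k=2$, since we can add setpairs of isolated vertices. Take a monotone formula. For each variable $v$, create a *variable path*

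$$R_v:\qquad x_v\leftarrow v\leftarrow h_v\rightarrow \bar v\rightarrow y_v .$$

For each clause $C=\ell_1\vee\dots\vee\ell_r$, create on new vertices a *clause path*

$$Q_C:\qquad s_C\rightarrow c_1\leftarrow b_1\rightarrow c_2\leftarrow\cdots\leftarrow b_{r-1}\rightarrow c_r\leftarrow t_C .$$

Call $c_j$ an *occurrence* of $\ell_j$, and add an arc $c_j\to\ell_j$, called a *link*. The graph is acyclic, as every arc goes forward in the order: sources, occurrences, literals, sinks.

Let $B^+$ and $B^-$ consist of the vertices $b_j$ of the positive and the negative clauses, respectively. With $v$ ranging over the variables and $C$ over the clauses, put

$$X_1=\{x_v\}\cup B^+,\qquad Y_1=\{y_v\}\cup B^-,\qquad X_2=\{s_C\}\cup\{h_v\},\qquad Y_2=\{t_C\}.$$

The non-terminals are exactly the literals and their occurrences. Every $R_v$ and every $Q_C$ is a terminal path.

Suppose first that $Z$ is a d-separator. The path $R_v$ has no collider and $h_v$ is a terminal, so $Z$ contains $v$ or $\bar v$. Hence some assignment makes every literal outside $Z$ true. The non-colliders of $Q_C$ are terminals, so some collider $c_j$ lies outside $\mathcal A(Z)$. Then $\ell_j\notin Z$, and the assignment satisfies $C$.

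Conversely, take a satisfying assignment, and let $Z$ consist of the false literals and their occurrences. Each $R_v$ is blocked at its false literal. True literals and their occurrences lie outside $\mathcal A(Z)$, so each $Q_C$ is blocked at an occurrence of a true literal. Suppose that some terminal path $P$ is open.

**Claim 1** *If $P$ uses a link $c\to\ell$, then it continues to the unique child of $\ell$ and ends there.*

**Proof:** Both $c$ and $\ell$ are internal to $P$, being non-terminals. Since $c$ is a non-collider, $c\notin Z$. So $\ell$ is true, lies outside $\mathcal A(Z)$, and cannot be a collider. Thus $P$ continues to the child of $\ell$, which has no other neighbour. □

If $P$ meets no clause path, then it lies within some $R_v$. Its ends must then be $x_v$ and $y_v$, so $P=R_v$, which is blocked.

So $P$ meets some $Q_C$. By the symmetry between $X_1$ and $Y_1$, assume that $C$ is positive. Follow $P$ in each direction from a vertex of $Q_C$. By Claim 1, it either ends without leaving $Q_C$, or leaves and ends at some $x_v$. In neither case does it end in $Y_1$. Therefore $P$ joins $X_2$ to $Y_2$. But then neither end is an $x_v$, so $P$ never leaves $Q_C$, and its ends are $s_C$ and $t_C$. Thus $P=Q_C$, which is blocked. This contradiction shows that $Z$ is a d-separator. □

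The same graph yields [1, Corollary 4].

**Corollary 1** *When the number of setpairs is part of the input, the problem is NP-complete even if every set is a singleton.*

**Proof:** Use the pairs $(x_v,y_v)$ and $(s_C,t_C)$, and pair each remaining terminal with a new isolated vertex. The paths $R_v$ and $Q_C$ are still terminal paths, the non-terminals are unchanged, and no new terminal path arises. So both directions of the proof apply. □

### 3.2 Singleton Setpairs

For $k$ singleton setpairs we have $|T|=2k$, so the next theorem contains [1, Theorem 7].

**Theorem 2** *In time $2^{O(|T|^2)}(|V|+|A|)$, one can find a d-separator or determine that none exists.*

We take two ideas from [1]: closing the selected set under non-terminal ancestors, and making one guess for each class of paths. Classifying the pieces between consecutive terminals, rather than whole terminal paths, reduces correctness to a single exchange argument.

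We first recall a standard fact. Define open walks by (i) and (ii), treating each internal visit to a vertex separately.

**Lemma 1** *If two distinct vertices are joined by an open walk, then they are joined by an open path.*

**Proof:** Take a shortest open walk between them. It does not revisit an endpoint, or we could truncate it. Suppose it visits an internal vertex $v$ twice, and delete the portion between the two visits. Only the merged visit needs checking.

If the merged visit is a non-collider, then so was one of the original visits, and $v\notin Z$. If it is a collider, follow the original walk from the first visit. By acyclicity, it traverses an arc backwards before returning to $v$. The first such step starts at a collider that is $v$ or a descendant of $v$, so $v\in\mathcal A(Z)$. In both cases we have a shorter open walk, a contradiction. □

A *strand* is a collider-free walk between distinct terminals $a,b$ whose interior is non-empty and contains no terminal. It has one of the forms

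$$a\to w\to\cdots\to b,\qquad a\leftarrow\cdots\leftarrow w\leftarrow b,\qquad a\leftarrow\cdots\leftarrow w\to\cdots\to b .$$

The internal vertex $w$ is its *top*, and has a directed path to every internal vertex. The *type* of a strand records its two ends and the direction of the arc at each end. There are $3\binom{|T|}{2}$ possible types. Let $W_\theta$ be the set of tops of strands of type $\theta$. For a set $\Theta$ of types, define

$$Z_\Theta=\mathcal A\Big(\bigcup_{\theta\in\Theta}W_\theta\Big)\setminus T .$$

**Lemma 2** *If a d-separator exists, then some $Z_\Theta$ is a d-separator.*

**Proof:** Let $Z$ be a d-separator, and put $\Theta=\{\theta: W_\theta\subseteq\mathcal A(Z)\}$. Then $\mathcal A(Z_\Theta)\subseteq\mathcal A(Z)$. Suppose a terminal path $P$ is open given $Z_\Theta$, and cut it into pieces at its terminals.

Both neighbours on $P$ of a collider are terminals, since a non-terminal neighbour would be a non-collider in $Z_\Theta$. Hence every piece with an internal non-collider is a strand. The top of such a piece is outside $Z_\Theta$, so its type is outside $\Theta$. Some strand of the same type therefore has its top outside $\mathcal A(Z)$, and so avoids $Z$. Replace the piece by this strand.

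After all the replacements, we have a walk with the same ends and the same colliders as $P$. Its colliders lie in $\mathcal A(Z)$ and its non-colliders lie outside $Z$. By Lemma 1, this contradicts the choice of $Z$. □

**Proof of Theorem 2.** For each terminal $a$, a backward search finds the set $U_a$ of non-terminals having a directed path to $a$ with no internal terminal. For the three forms above, the sets of tops are the children of $a$ in $U_b$, the children of $b$ in $U_a$, and $U_a\cap U_b$. Now construct each $Z_\Theta$ and test it against each setpair. There are $2^{O(|T|^2)}$ searches and tests, each taking linear time. Correctness follows from Lemma 2. □

## 4 D-Super Separation for Multiple Setpairs

Now give the vertices costs, and consider finding a cheapest d-super-separator. The algorithm in [1, Section 5] rounds a linear program that cuts each pair in a *moral graph*. This is the undirected graph obtained by joining parents of a common child and forgetting directions. The rounding needs these graphs to be nested, so they are built on prefixes of an acyclic ordering. However, the cut characterization of d-separators [6] being applied uses only the ancestors of the pair. A prefix may contain other vertices, and then the program need not be a relaxation.

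For example, take the paths $x_i\leftarrow a_i\to w_i\leftarrow b_i\to y_i$ for $i=1,2$, add the arcs $w_1\to y_2$ and $w_2\to y_1$, and use unit costs. Since $x_i$ and $y_i$ have no common ancestor, the empty set is a d-super-separator. But every acyclic ordering ends in a terminal, so for some $i$ the prefix is the whole graph. Its moral graph contains the path $x_i,a_i,b_i,y_i$. The linear program thus has value at least one, while the optimum is zero.

We now show that this gap cannot be repaired unless P = NP. The reduction is from Label Cover, a familiar source of hardness for cut problems (see, for example, [9]). Its final random choice of labels is the standard argument for the minimization version of that problem (see [5]).

**The Label Cover Problem:** We are given a bipartite multigraph with edges $u_iv_i$, $1\le i\le k$, having positive weights $p_i$ that sum to one. We are also given an alphabet $\Sigma$ and relations $\pi_i\subseteq\Sigma\times\Sigma$, where each $\beta$ belongs to at most one pair $(\alpha,\beta)\in\pi_i$. An assignment $f$ of letters to vertices satisfies edge $i$ if $(f(u_i),f(v_i))\in\pi_i$. The *value* is the largest total weight satisfied by an assignment.

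Dinur and Steurer [2, Corollary 1.4 of the arXiv version] proved the following. For every constant $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-\delta}$, on instances of size $n$ with $|\Sigma|\le n$. We may assume that no vertex is isolated and no $\pi_i$ is empty.

Let $L$ be the set of *labels* $(q,\alpha)$, where $q$ is a vertex of the instance and $\alpha\in\Sigma$. For each $i$ we define an undirected graph $H_i$ on $L\cup\{x_i,y_i\}$. List $\pi_i$ as $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$, with equal first coordinates consecutive. Form the layers

$$L_0=\{x_i\},\qquad L_j=\{(u_i,\alpha_j),(v_i,\beta_j)\}\quad(1\le j\le r),\qquad L_{r+1}=\{y_i\},$$

and join any two distinct vertices that lie in consecutive layers.

**Claim 2** *A set $S\subseteq L$ separates $x_i$ from $y_i$ in $H_i$ if and only if it contains one of $L_1,\dots,L_r$.*

**Proof:** If $S$ contains no layer, choose a vertex outside $S$ from each layer. Consecutive choices are equal or adjacent, so they connect $x_i$ to $y_i$.

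Conversely, suppose $L_j\subseteq S$. The layers containing any given vertex are consecutive. So each non-isolated vertex outside $L_j$ appears only before $L_j$ or only after it, and no edge joins the two kinds. □

Next we combine the $H_i$ into one causal graph $G$. Start with $L$ and all the pairs $(x_i,y_i)$, which are the setpairs. For each edge $ay_i$ of $H_i$, add the arc $a\to y_i$. For every other edge $ab$ of $H_i$, add a new *helper* $w$ with arcs $a\to w$, $b\to w$ and $w\to y_i$. Let $D_i$ be the set of helpers created for $H_i$. The labels and the $x_i$ are sources, the $y_i$ are sinks, and $G$ is acyclic.

**Claim 3** *If $Z$ blocks all $x_i$–$y_i$ paths in $G$, then $Z\cap L$ separates $x_i$ from $y_i$ in $H_i$. Conversely, if $S\subseteq L$ separates them in $H_i$, then $S\cup D_i$ blocks all $x_i$–$y_i$ paths in $G$.*

**Proof:** Suppose $x_i,a_1,\dots,a_m,y_i$ is a path of $H_i$ avoiding $Z$. Inserting helpers gives the path

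$$x_i\to w_1\leftarrow a_1\to w_2\leftarrow\cdots\to w_m\leftarrow a_m\to y_i .$$

It is open if all its helpers are in $Z$. Otherwise, follow it to the first helper outside $Z$ and take the arc from there to $y_i$. This path is open. The first statement follows.

Now let $P$ be an $x_i$–$y_i$ path that is open given $S\cup D_i$. For $j\ne i$, no arc leaves $D_j\cup\{y_j\}$. A visit to this set would therefore give $P$ a collider outside $\mathcal A(S\cup D_i)$. So $P$ avoids this set, and hence also avoids $x_j$. Every helper on $P$ is in $D_i$, so it is a collider. Every label on $P$ is a non-collider, so it is outside $S$. Suppressing the helpers gives an $x_i$–$y_i$ path in $H_i-S$. □

**Theorem 3** *Unless P = NP, there is no constant $\gamma>0$ for which the minimum cost d-super-separator problem has a polynomial time $O(\log^\gamma k)$-approximation algorithm. This holds even for singleton setpairs and positive costs.*

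**Proof:** In $G$, let each label $(q,\alpha)$ cost the total weight of the edges at $q$. Give the helpers equal costs summing to one.

Suppose an assignment satisfies every edge. Its labels have total cost two. By Claims 2 and 3, adding all the helpers gives a d-super-separator of cost three.

On the other hand, let $Z$ be any d-super-separator, of cost $K$, and let $n_q$ be the number of its labels at $q$. Then $\sum_i p_i(n_{u_i}+n_{v_i})\le K$. By Claims 2 and 3, $Z$ contains a satisfying pair of labels for every edge. At each vertex, independently choose one of its labels in $Z$ uniformly at random. By the arithmetic-geometric mean inequality and convexity, the expected weight satisfied is at least

$$\sum_i\frac{p_i}{n_{u_i}n_{v_i}}\;\ge\;\sum_i\frac{4p_i}{(n_{u_i}+n_{v_i})^2}\;\ge\;\frac4{K^2}.$$

Take $\delta=2\gamma+2$. If the value is at most $(\log n)^{-\delta}$, then $K\ge2(\log n)^{\gamma+1}$. Since $k\le n$, an $O(\log^\gamma k)$-approximation algorithm would distinguish this case from value $1$ for all large $n$. □

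## References

[1] J. Atherton, D. Ruths, and A. Vetta. Computation in causal graphs. *Journal of Graph Algorithms and Applications*, 23(2):317–344, 2019.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014. arXiv:1305.1979.

[3] D. Geiger, T. Verma, and J. Pearl. d-Separation: from theorems to algorithms. In *Proceedings of the 5th Conference on Uncertainty in Artificial Intelligence*, 1989. arXiv:1304.1505.

[4] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

[5] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30(3):432–450, 2001.

[6] S. Lauritzen, A. Dawid, B. Larsen, and H. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[7] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

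[8] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019. arXiv:1803.00116.

[9] P. Zhang, J.-Y. Cai, L. Tang, and W. Zhao. Approximation and hardness results for label cut and related problems. In *Theory and Applications of Models of Computation*. Springer, 2009.
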